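\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\dm}{\Diamond}
\newcommand{\mplang}{\textsf{MPLang}}
\newcommand{\MP}[1]{#1\textsf{-MPLang}}
\newcommand{\net}[1]{\langle #1\rangle}
\newcommand{\relu}{\mathsf{ReLU}}
\newcommand{\trrelu}{\mathsf{TrReLU}}
\newcommand{\bool}{\mathsf{bool}}
\newcommand{\sig}{\mathsf{sigmoid}}
\newcommand{\soft}{\mathsf{softplus}}
\newcommand{\silu}{\mathsf{SiLU}}
\newcommand{\gelu}{\mathsf{GELU}}
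\newcommand{\red}{\mathsf{red}}
\newcommand{\blue}{\mathsf{blue}}
\newcommand{\ty}[1]{\mathsf{#1}}

\title{When Can One Activation Function Replace Another?\\
Boolean Queries of GNNs and Feedforward Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when graph neural networks (GNNs) with one set of activation functions express all Boolean queries of GNNs with another. We work in the message-passing language \mplang, with real coefficients. Let $\sigma$ be any continuous function, and let $\Sigma$ consist of analytic functions definable in an o-minimal structure, with or without $\relu$. We prove that $\MP{\Sigma}$ expresses all Boolean queries of $\MP{\sigma}$ on two-coloured graphs if and only if a finite feedforward network over $\Sigma$ computes $\sigma$ \emph{exactly}. The same holds when $\Sigma$ is truncated $\relu$ or the step function. Boolean containment on coloured graphs therefore implies numerical containment on all graphs. In particular, $\relu$, $\soft$, $\silu$ and $\gelu$ are pairwise incomparable, and $\sig$ is incomparable with $\relu$ and with truncated $\relu$. For real-valued node features we establish the criterion without o-minimality, through a topological lower bound for adaptive summation. This answers a question of Barcel\'o et al.: a family of continuous eventually constant activations has a continuous universal activation exactly when it is a countable union of equicontinuous families.
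\end{abstract}

\noindent\textbf{Keywords:} activation function, o-minimality, Liouville number, continuum

\section{Introduction}

\paragraph{Context.}
A graph neural network (GNN) with fixed weights assigns a number to each node of each graph, and the nodes with a positive number form a Boolean query. The study of these queries has tied GNNs to graded modal logic \cite{BKM,Grohe} and to logics with Presburger quantifiers \cite{BLMT}; see \cite{KL} for a survey.

In several settings the activation function hardly matters. On bounded degrees and compact feature domains, $\relu$ approximates GNNs with any continuous activation \cite{GSV}. Under max aggregation, all continuous non-polynomial activations give the same Boolean queries on coloured graphs \cite[Theorem~10]{KL}. Sum aggregation over unbounded degrees behaves differently. Barcel\'o, Geerts, Lanzinger, Pakhomenko and Van den Bussche \cite{View} examined it in \mplang\ \cite{GSV}, a query language equivalent to GNNs with linear layers. They showed that truncated $\relu$ and the step function are interchangeable on coloured graphs when coefficients are rational, and that $\relu$ computes a numerical query beyond their reach. They later found a Boolean $\relu$ query that no eventually constant activation expresses \cite{Power}.

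\paragraph{Problems studied.}
Three further questions close \cite{View}. How does $\relu$ relate to other unbounded activations? Do soft activations such as $\sig$ change the class of queries? Is some activation universal for the eventually constant ones when node features are real?

All three are instances of one problem: \emph{for which $\sigma$ and $\Sigma$ is every Boolean query of $\MP{\sigma}$ expressible in $\MP{\Sigma}$?} An obvious sufficient condition is that a feedforward network over $\Sigma$ computes $\sigma$. One would expect a simulating GNN to need much less. It only has to get a sign right, it may use extra rounds of communication, and it may refine an approximation of $\sigma$ as the graph grows.

\paragraph{Our results.}
We show that, for broad classes of activations, the obvious condition is necessary.
\begin{itemize}
\item \underline{Coloured graphs.}
Let $\sigma$ be continuous. Let $\Sigma$ be a tame (that is, o-minimal) set of analytic functions, with or without $\relu$, or let it be truncated $\relu$ or the step function. Then Boolean containment on two-coloured graphs holds if and only if a feedforward $\Sigma$-network computes $\sigma$ on all of $\R$ (Theorem~\ref{thm:main}). No growth condition is imposed, so $\Sigma$ may contain $\exp$ and polynomials. This answers the first two questions (Corollary~\ref{cor:standard}). A local form of the criterion is necessary for \emph{every} tame $\Sigma$ (Theorem~\ref{thm:tame}).

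\item \underline{Real-valued features.}
Here tameness is not needed. The criterion is exact for all sets of analytic activations and all sets of continuous eventually affine ones (Theorem~\ref{thm:mainE}). A local form is necessary for \emph{every} continuous $\Sigma$ (Theorem~\ref{thm:cont}).

\item \underline{Universal activations.}
We characterize the families of continuous eventually constant activations that have a continuous universal activation (Theorem~\ref{thm:universal}). The H\"older continuous ones have one, and the family of all continuous ones does not.
\end{itemize}

\paragraph{Types of embeddings and queries.}
The positive direction of the criterion concerns numerical queries on arbitrary embeddings. The negative direction of Theorem~\ref{thm:main} concerns Boolean queries of depth two, with one Boolean feature. The simulating expression is not required to keep a margin around its threshold. As in the definition of \mplang, coefficients are arbitrary reals. On coloured graphs this is essential, and so is tameness (Section~\ref{sec:comparison}).

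\paragraph{Our techniques.}
We do not analyse particular activations. We show instead that a GNN which compares a sum $\sum_u\sigma(x_u)$ with a threshold must have $\sigma$ in the linear span of its messages.

On coloured graphs we choose a threshold that is approximated extremely well from both sides. Such Liouville numbers were used in \cite{View} to show that activation-free \mplang\ is not closed under negation. We prove that they force any o-minimal decision boundary to contain a piece of a hyperplane exactly. The evaluation of expressions on node types, and the comparison of two instances across a hyperplane, follow \cite{View,Power}. That adaptive linear measurements are constant on affine subspaces is an observation going back to Bakhvalov \cite{Bakh}.

For real features, known topological bounds treat one round of aggregation \cite{Corso,Wagstaff}. They do not simply iterate, since adaptivity can make continuous measurements exponentially stronger \cite{KNU}. We remove one round at a time, using a variant of the mountain-climbing argument \cite{Whit}.

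\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:criterion} states the criterion. Sections~\ref{sec:coloured} and~\ref{sec:embedded} prove it for coloured and for embedded graphs. Section~\ref{sec:final} lists open problems. Three proofs are deferred to the appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basics.}
We put $\relu(x)=\max\{0,x\}$ and $\trrelu(x)=\min\{1,\relu(x)\}$, and $\bool$ is the indicator of $(0,\infty)$. With $\Phi$ the standard normal distribution function,
\begin{align*}
\sig(x)&=1/(1+e^{-x}), & \soft(x)&=\log(1+e^x),\\
\silu(x)&=x\cdot\sig(x), & \gelu(x)&=x\cdot\Phi(x).
\end{align*}
\emph{Analytic} means real analytic on all of $\R$. A function is \emph{eventually affine} (\emph{eventually constant}) if, for some $T$, it is affine (constant) on $(-\infty,-T]$ and on $[T,\infty)$. An eventually constant function is \emph{uneven} if its two constants differ. Piecewise linear functions have finitely many pieces.

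\paragraph{Graphs and embeddings.}
Graphs are finite, simple and undirected. A \emph{$d$-embedded} graph carries a vector in $\R^d$ at each node, whose coordinates are named $P_1,\dots,P_d$. For $d=1$ we write $P$. A \emph{coloured} graph is a $1$-embedded graph with $P\in\{0,1\}$, and we abbreviate $\red=P$ and $\blue=1-P$.

\paragraph{The language.}
Throughout, $\Sigma$ is a finite set of functions $\R\to\R$. The expressions of $\MP{\Sigma}$ are
\[
e::=1\mid P_i\mid ae\mid e+e\mid\dm e\mid\tau(e)\qquad(a\in\R,\ \tau\in\Sigma).
\]
The value of $\dm e$ at a node is the sum of the values of $e$ at its neighbours. All other constructs act pointwise. The \emph{depth} of $e$ is its nesting depth of $\dm$, and $|e|$ is the number of its subexpressions of the form $\tau(e')$. The language computes the same functions as GNNs with activations from $\Sigma\cup\{\mathsf{id}\}$ \cite[Section~3]{View}.

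\paragraph{Comparisons of query languages.}
The \emph{Boolean query} of $e$ selects the nodes where $e>0$. On a class of graphs, one language is \emph{numerically contained} in another if each of its expressions has a counterpart with the same values. It is \emph{Boolean contained} if each has a counterpart with the same Boolean query.

\paragraph{Tame activations.}
A set or function is \emph{definable} if it is first-order definable, with real parameters, in $(\R,+,\cdot,<,\Sigma)$. We call $\Sigma$ \emph{tame} if this structure is o-minimal, that is, if each definable subset of $\R$ is a finite union of points and intervals. All functions named above, together with $\exp$ and $x^2$, form a tame set \cite{Wilkie}. We use three facts about tame $\Sigma$.
\begin{itemize}
\item[(T1)] \emph{Cell decomposition} \cite[Chapter~3]{vdD}. Given finitely many definable subsets of $\R^k$ and definable functions on $\R^k$, there is a finite decomposition of $\R^k$ into definable cells such that each set is a union of cells and each function is continuous on each cell. The cells project onto a decomposition of $\R^{k-1}$. Over each projected cell they are the graphs of continuous functions $f_1<\dots<f_l$ and the bands between, below and above them. Each cell is homeomorphic to some $\R^j$.
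\item[(T2)] \emph{Uniform finiteness} \cite[Chapter~3]{vdD}. The members of a definable family of subsets of $\R$ have boundedly many connected components. For each member of a definable family of functions $\R\to\R$, removing boundedly many points leaves intervals on which it is monotone.
\item[(T3)] \emph{Limits} \cite{MS,vdDlim}. If a sequence of functions from one definable family converges pointwise on a definable set, then its limit is definable.
\end{itemize}

\section{Feedforward Networks and \mplang}\label{sec:criterion}

\begin{definition}[Network]
A \emph{$\Sigma$-network} of \emph{size} $s$ with input $x\in\R^k$ has gates $y_j=\tau_j(u_j)$ for $1\le j\le s$, where $\tau_j\in\Sigma$ and $u_j$ is affine in $x,y_1,\dots,y_{j-1}$. Its output is affine in $x,y_1,\dots,y_s$. The constant terms of the $u_j$ are the \emph{biases}, and their other coefficients are the \emph{hidden weights}. We write $\net{\Sigma}$ for the set of functions $\R\to\R$ computed by $\Sigma$-networks.
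\end{definition}

Networks of bounded size form a definable family. They arise from an expression $h$ by \emph{freezing}: assign an affine function of $x$ to each $P_i$ and to each subexpression $\dm g$, and evaluate the other constructs as usual. Every affine combination of the subexpressions of $h$ then becomes a network of size at most $|h|$.

We compare four conditions on a function $\sigma$ and a set $\Sigma$.
\begin{itemize}
\item[(F)] $\sigma\in\net{\Sigma}$.
\item[(N)] $\MP{\sigma}$ is numerically contained in $\MP{\Sigma}$ on $d$-embedded graphs, for all $d$.
\item[(E)] $\MP{\sigma}$ is Boolean contained in $\MP{\Sigma}$ on $1$-embedded graphs.
\item[(C)] $\MP{\sigma}$ is Boolean contained in $\MP{\Sigma}$ on coloured graphs.
\end{itemize}
Substituting a network for $\sigma$ gives (F)$\Rightarrow$(N), and (N)$\Rightarrow$(E)$\Rightarrow$(C) is immediate. Our main result closes the cycle.

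\begin{theorem}\label{thm:main}
Let $\sigma$ be continuous, and let $\Sigma$ be
\begin{enumerate}
\item[(a)] a tame set of analytic functions, or
\item[(b)] such a set, possibly empty, together with $\relu$, or
\item[(c)] one of $\{\trrelu\}$ and $\{\bool\}$.
\end{enumerate}
Then \textup{(F)}, \textup{(N)}, \textup{(E)} and \textup{(C)} are equivalent.
\end{theorem}

\begin{theorem}\label{thm:mainE}
Let $\sigma$ be continuous. Let $\Sigma$ be any set of analytic functions, or any set of continuous eventually affine functions. Then \textup{(F)}, \textup{(N)} and \textup{(E)} are equivalent.
\end{theorem}

Comparing two query languages thus becomes a question about functions of one variable. Appendix~\ref{app:standard} works out the following cases.

\begin{corollary}\label{cor:standard}
For Boolean queries of \mplang\ on coloured graphs:
\begin{enumerate}
\item $\relu$, $\soft$, $\silu$, $\gelu$ and $x^2$ are pairwise incomparable.
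\item $\sig$ is incomparable with each of $\bool$, $\trrelu$, $\relu$ and $\gelu$.
\item A continuous activation is subsumed by $\relu$ if and only if it is piecewise linear.
\item $\gelu$ is not subsumed by $\{\relu,\sig,\soft,\silu,\exp,x^2\}$.
\end{enumerate}
\end{corollary}

\section{Coloured Graphs: Tame Activation Functions}\label{sec:coloured}

In this section $\Sigma$ is an arbitrary tame set, whose members need not even be continuous. We derive Theorem~\ref{thm:main} from the following result.

\begin{theorem}\label{thm:tame}
Let $\Sigma$ be tame, let $\sigma$ be continuous, and assume \textup{(C)}. Then there are a finite set $Z\subset\R$ and $s\in\N$ such that, on each compact subset of $\R\setminus Z$, the function $\sigma$ coincides with a $\Sigma$-network of size at most $s$.
\end{theorem}

The proof uses (C) for a single expression,
\[
E_\theta:=\dm\bigl(\sigma(\dm\red-\sqrt2\,\dm\blue)-\theta\bigr),
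\]
and only on trees. We first choose the threshold $\theta$.

\subsection{Liouville thresholds}

A Liouville number is approximated by rationals faster than any power of the denominator. We need approximations that are faster than any definable function. The next lemma supplies such a rate; its proof is in Appendix~\ref{app:rate}.

\begin{lemma}\label{lem:rate}
There is $\varepsilon:\N\to(0,1)$ such that every definable $g:(T,\infty)\to(0,\infty)$ satisfies $g(t)>\varepsilon(t)$ for all large $t\in\N$.
\end{lemma}

The same $\varepsilon$ serves all real parameters. This matters because the coefficients of a simulating expression may depend on $\theta$.

\begin{lemma}[Exact separation]\label{lem:exact}
Let $q\in\R^m$ with $m\ge3$ and $q_1<q_2$. For all $\theta\in(q_1,q_2)$ outside a meagre set, the half-space
\[
H=\Bigl\{n\in\R^m:\sum_j n_j(q_j-\theta)>0\Bigr\}
\]
has the following property. If a definable set $D\subseteq\R^m$ contains the same positive integer vectors as $H$, then some $n^*\in\partial H$ has a neighbourhood $U$ such that $D$ and $H$ agree on $U\setminus\partial H$.
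\end{lemma}

\begin{proof}
On $\{n:\sum_jn_j>0\}$ we use the coordinates $(\omega,t,z)$ given by
\[
t=\sum_j n_j,\qquad \omega=(n_3,\dots,n_m)/t,\qquad z=\sum_j q_jn_j/t .
\]
As $q_1\ne q_2$, they define a definable homeomorphism onto $\R^{m-2}\times(0,\infty)\times\R$, under which $H$ becomes $z>\theta$. Let $\Delta$ be the open set of pairs $(\omega,z)$ that come from vectors with positive entries. For $\theta\in(q_1,q_2)$ the open set $\Delta_\theta=\{\omega:(\omega,\theta)\in\Delta\}$ contains all small positive $\omega$.

\emph{Choice of $\theta$.} Take a closed box $B\subset\R^{m-2}$ with rational corners and non-empty interior, a number $T\in\N$, and a sign $\pm$. Let $W$ be the set of $\theta$ for which some positive integer vector has
\begin{equation}\label{eq:close}
\omega\in B,\qquad t\ge T,\qquad 0<\pm(z-\theta)<\varepsilon(t).
\end{equation}
The set $W$ is open. We claim that its closure contains every $\theta$ with $B\subseteq\Delta_\theta$. Indeed, there are positive rational vectors with $\omega\in B$ and $z$ arbitrarily close to $\theta$. Scaling makes such a vector integral with $t\ge T$ and preserves $\omega$ and $z$. Then $z$ is an endpoint of an interval contained in $W$, which proves the claim.

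We discard the countably many nowhere dense sets $\overline W\setminus W$. For each remaining $\theta$, condition \eqref{eq:close} can be met for every such box $B\subseteq\Delta_\theta$, every $T$ and both signs.

\emph{The set $D$.} Apply (T1), in the variable order $(\omega,t,z)$, to $D\cap\{t>0\}$, to $\Delta_\theta\times(0,\infty)\times\R$, and to $\{z=\theta\}$. Some open cell $C$ of $\R^{m-2}$ lies in $\Delta_\theta$. The top cell over it has the form $C'=\{(\omega,t):\omega\in C,\ t>T_0(\omega)\}$ with $T_0\ge0$ continuous. The graph $C'\times\{\theta\}$ is a cell, and the two bands next to it are
\[
A^\pm=\{(\omega,t,z):(\omega,t)\in C',\ 0<\pm(z-\theta)<g^\pm(\omega,t)\},
\]
where $g^\pm$ is positive, continuous and definable, or identically $\infty$.

Fix a box $B\subset C$ as above. For $t>\max_BT_0$ put
\[
g(t)=\min_{\omega\in B}\min\{1,g^+(\omega,t),g^-(\omega,t)\}.
\]
This function is positive and definable, so it eventually exceeds $\varepsilon$. By \eqref{eq:close}, each of $A^+$ and $A^-$ contains a positive integer vector. Each band is contained in $D$ or disjoint from it, so $A^+\subseteq D$ and $A^-\cap D=\emptyset$. Let $U$ be the open set $A^+\cup A^-\cup(C'\times\{\theta\})$, and let $n^*$ be any point of $C'\times\{\theta\}$.
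\end{proof}

\subsection{From a Boolean query to a network}

By Kronecker's theorem, $\Lambda=\{a-\sqrt2\,b: a,b\in\N,\ a,b\ge2\}$ is dense in $\R$.

\begin{proposition}\label{prop:interp}
Let $\sigma$ be any function that is not constant on $\Lambda$, and assume \textup{(C)}. Then there is $s\in\N$ such that, for each $i\ge1$, some $\Sigma$-network $N_i$ of size at most $s$ agrees with $\sigma$ at a point of every closed subinterval of $[-i,i]$ of length $1/i$.
\end{proposition}

\begin{proof}
We consider lists $(a_1,b_1),\dots,(a_m,b_m)$ of pairs of integers $\ge2$, with $m\ge3$, and put $q_j=\sigma(a_j-\sqrt2\,b_j)$. The first two pairs are fixed once and for all so that $q_1<q_2$. There are countably many lists. By Baire's theorem, one $\theta\in(q_1,q_2)$ satisfies Lemma~\ref{lem:exact} for all of them. Let $h\in\MP{\Sigma}$ have the same Boolean query as $E_\theta$ on coloured graphs, and put $s=|h|$. Now fix a list.

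\emph{Node types.} We use types $\ty o,\ty s_1,\dots,\ty s_m,\ty r,\ty b$. Type $\ty r$ is red and the others are blue. Given $n=(n_1,\dots,n_m)$, we prescribe these neighbours:
\begin{itemize}
\item type $\ty o$ has $n_j$ neighbours of type $\ty s_j$, for each $j$;
\item type $\ty s_j$ has one neighbour of type $\ty o$, $a_j$ of type $\ty r$, and $b_j-1$ of type $\ty b$;
\item types $\ty r$ and $\ty b$ have one neighbour of type $\ty s_j$, for each $j$.
\end{itemize}
For every \emph{real} vector $n$, this gives each expression $g$ a value $g[\ty t]$ at each type $\ty t$. Pointwise constructs are evaluated as usual, and
\begin{gather}
(\dm g)[\ty o]=\sum_jn_j\,g[\ty s_j],\qquad
(\dm g)[\ty r]=(\dm g)[\ty b]=\sum_jg[\ty s_j],\notag\\
(\dm g)[\ty s_j]=g[\ty o]+a_j\,g[\ty r]+(b_j-1)\,g[\ty b].\label{eq:sender}
\end{gather}
In particular, $E_\theta[\ty o]=\sum_jn_j(q_j-\theta)$.

For positive integer $n$ these values occur in a finite tree. Start from a root of type $\ty o$. Give each node at distance less than $k$ from the root the children that it needs, besides its parent, to have the prescribed neighbours. This is possible because adjacency between types is symmetric. By structural induction, an expression of depth at most $k-l$ takes the value of the node's type at every node at distance $l$ from the root. Choosing $k$ large, we see that the definable set
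\[
D=\{n\in\R^m:h[\ty o]>0\}
\]
contains the same positive integer vectors as $H$. Let $n^*$ and $U$ be given by Lemma~\ref{lem:exact}.

\emph{The span of the messages.} From now on, values refer to $n^*$. Let $V\subseteq\R^m$ be spanned by the vectors $(g[\ty s_1],\dots,g[\ty s_m])$, where $\dm g$ ranges over the subexpressions of $h$ that begin with $\dm$. Let $\alpha\perp V$ and $\eta\in\R$. Then every subexpression of $h$ has the same values for $n^*+\eta\alpha$ as for $n^*$, at all types. This follows by structural induction, since $n$ occurs only in the rule for $(\dm g)[\ty o]$, where the change is $\eta\sum_j\alpha_jg[\ty s_j]=0$.

Hence $n^*+\eta\alpha$ and $n^*-\eta\alpha$ are both in $D$ or both outside it. For small $\eta$ they lie in $U$, so they cannot be on opposite sides of $\partial H$. Thus $\sum_j\alpha_j(q_j-\theta)=0$. As this holds for all $\alpha\perp V$, the vector $(q_j-\theta)_j$ lies in $V$. There are therefore reals $\lambda_g$ with
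\[
\sigma(a_j-\sqrt2\,b_j)=\theta+\sum_g\lambda_g\,g[\ty s_j]\qquad(1\le j\le m).
\]
Freeze $h$ by assigning $0$ to $P$, and the affine function $g[\ty o]+a\,g[\ty r]+(b-1)\,g[\ty b]$ of $(a,b)$ to $\dm g$. By \eqref{eq:sender}, each subexpression $g$ then takes the value $g[\ty s_j]$ at $(a_j,b_j)$. So one network of size at most $s$ agrees with $\sigma(a-\sqrt2\,b)$ on the whole list.

\emph{One variable.} Given $i$, choose integers $a_0,b_0,a',b'\ge2$ with $a_0-\sqrt2\,b_0<-i$ and $0<a'-\sqrt2\,b'<1/i$. Let the list contain $(a_0+la',b_0+lb')$ for $l=0,1,\dots$, until $a-\sqrt2\,b$ exceeds $i$. These pairs lie on a line that is parametrized affinely by $x=a-\sqrt2\,b$. Restricting the network to this line gives $N_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tame}]
We may assume that $\sigma$ is not constant, so Proposition~\ref{prop:interp} applies.

We first show that $\sigma$ is definable. By (T2), each $N_i$ is monotone between boundedly many breakpoints. Pass to a subsequence along which these converge in $[-\infty,\infty]$. If $x$ is not one of the limits, then for large $i$ the network $N_i$ is monotone on $[x-1/i,x+1/i]$. So $N_i(x)$ lies between two values that $\sigma$ takes on this interval, and $N_i(x)\to\sigma(x)$. By (T3), $\sigma$ is definable outside a finite set, and hence definable.

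Now (T2) bounds the number of components of $\{x\in[-i,i]:N_i(x)\ne\sigma(x)\}$. Each has length at most $1/i$. Along a further subsequence these components converge to points of $[-\infty,\infty]$. Let $Z$ consist of the finite limits. A compact subset of $\R\setminus Z$ lies in $[-i,i]$ and avoids all these components once $i$ is large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Assume (C). All three kinds of $\Sigma$ are tame. By Theorem~\ref{thm:tame}, there are networks $N_i$ of bounded size that agree with $\sigma$ on $\{x:|x|\le i,\ \operatorname{dist}(x,Z)\ge1/i\}$.

\paragraph{Case (a).}
For large $i$ the $N_i$ agree on a common interval. Being analytic, they are the same function. It equals $\sigma$ outside $Z$, and so everywhere by continuity.

\paragraph{Case (b).}
Write $\Sigma=\Gamma\cup\{\relu\}$ with $\Gamma$ analytic. By (T2), $\R$ splits into boundedly many points and intervals on which the input of every $\relu$ gate of $N_i$ has constant sign. On each of them $N_i$ equals a $\Gamma$-network. Pass to a subsequence along which the endpoints converge, and add their finite limits to $Z$.

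Let $J$ be a component of $\R\setminus Z$. On each compact subinterval of $J$, the function $\sigma$ equals a member of $\net{\Gamma}$. By the identity theorem this member $M_J$ does not depend on the subinterval, and by continuity $\sigma=M_J$ on $\overline J$. The nearest-point map $\pi_J:\R\to\overline J$ belongs to $\net{\relu}$. The function $\sigma-\sum_JM_J\circ\pi_J$ is continuous and is constant on each component. It is therefore constant, and $\sigma\in\net{\Sigma}$.

\paragraph{Case (c).}
A $\trrelu$-network is a $\relu$-network of twice the size, and a $\bool$ gate is constant where its input has constant sign. So in both cases the argument for (b), with $\Gamma=\emptyset$, shows that $\sigma$ is piecewise linear.

A $\bool$-network is a linear function plus a step function. Hence for $\Sigma=\{\bool\}$ all slopes of $\sigma$ are equal, and $\sigma$ is affine.

Let $\Sigma=\{\trrelu\}$, and let $c_\pm$ be the slopes of $\sigma$ at $\pm\infty$. If $c_+=c_-$, then $\sigma$ is an affine function plus one rescaled $\trrelu$ for each bounded piece, so (F) holds. Otherwise, for some $T>0$, the function $\tau(x)=(\sigma(x)-c_-x)/(c_+-c_-)$ is constant on $(-\infty,-T]$ and has slope $1$ on $[T,\infty)$. Then
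\[
\tau\bigl(T(3z-1)\bigr)-\tau\bigl(T(2z-1)\bigr)=T\cdot\relu(z)\qquad\text{for all integers }z.
\]
So $\MP{\sigma}$ computes $\dm\relu(2\dm P-\dm1+1)-\dm1+4$ on coloured graphs. The main theorem of \cite{Power} states that no expression with eventually constant activations and real coefficients has the same Boolean query on coloured graphs. This contradicts (C). \qed

\subsection{Comparison with earlier separations}\label{sec:comparison}

The closest result is that of \cite{Power}, which we used only in the last step of case (c). It shows that eventually constant activations do not subsume $\relu$. The reverse containment is proved there for $\trrelu$. Corollary~\ref{cor:standard}(3) shows that, with real coefficients, it fails for every continuous eventually constant activation that is not piecewise linear.

Khalife and Basu \cite{KB} show that each piecewise polynomial GNN confuses two trees that a $\sig$ network distinguishes. The trees depend on the GNN, so this does not exhibit a separating Boolean query. Khalife \cite{Khalife} and Khalife and Tonelli-Cueto \cite{KT} prove that rational activations, and activations such as $\sig$, miss some queries of graded modal logic. Their notion of expressibility requires a margin.

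\begin{remark}[Real coefficients are needed]
With rational coefficients, $\trrelu$ and $\bool$ define the same queries on coloured graphs \cite[Section~5]{View}, although $\trrelu\notin\net{\bool}$. By Theorem~\ref{thm:main}, this collapse fails for real coefficients, even for Boolean queries.
\end{remark}

\begin{remark}[Tameness is needed]\label{rem:wild}
Let $\ell$ be an analytic function whose value at each integer $n\ge1$ is the logarithm of the $n$-th prime, and let $\Sigma=\{\ell,\exp,\sin\}$. Put $c_0=1+P$ and $c_{r+1}=\exp\bigl(\ell(2c_r)+\dm\ell(2c_r+1)\bigr)$. By unique factorization, $c_{r+1}$ is a positive integer that determines $c_r$ at the node and the multiset of values of $c_r$ at its neighbours. So on coloured graphs every Boolean query of depth $r$, with any activations, has the form $c_r\in S$ for some $S\subseteq\N$.

We now use a folklore encoding. Let $\vartheta\in(0,1)$ have $(n+1)$-st digit in base $4$ equal to $1$ if $n\in S$, and to $2$ otherwise. Then $c_r\in S$ if and only if $\sin(2\pi\vartheta\,4^{c_r})>0$. Thus this analytic $\Sigma$ satisfies (C) for every $\sigma$, while $\relu\notin\net{\Sigma}$.
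\end{remark}

\section{Embedded Graphs: Continuous Activation Functions}\label{sec:embedded}

With real features, continuity alone rules out encodings like that of Remark~\ref{rem:wild}.

\begin{theorem}\label{thm:cont}
Let $\sigma$ and the members of $\Sigma$ be continuous. Suppose that $h\in\MP{\Sigma}$ has the same Boolean query as $\dm\sigma(P)-P$ on $1$-embedded stars. Then on each compact interval, $\sigma$ coincides with a $\Sigma$-network of size $|h|$ whose activations and hidden weights depend only on $h$.
\end{theorem}

\subsection{Adaptive sums}

A \emph{continuum} is a non-empty compact connected metric space. Products carry the maximum metric. For $f:K\to\R$ and $x\in K^n$ we write $\hat f(x)=\sum_if(x_i)$.

The following lemma fixes the value of one sum, while keeping enough freedom to vary every sum that is not affinely related to it.

\begin{lemma}\label{lem:climb}
Let $K$ be a continuum and let $m:K\to\R$ be continuous. There is a continuum $C\subseteq K^7$ such that, for continuous $f:K\to\R$, the function $\hat f$ is constant on $C$ if and only if $f\in\operatorname{span}(1,m)$.
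\end{lemma}

\begin{proof}
If $m$ is constant, take $C=K^7$. Otherwise normalize $m$ affinely so that $m(K)=[-1,1]$, and choose $l,u\in K$ with $m(l)=-1$ and $m(u)=1$. Let $Y=\{x\in K^7:\hat m(x)=0\}$.

\emph{Claim.} The points $(\xi,l,l,u,u)$ with $\xi\in K^3$ and $\hat m(\xi)=0$ lie in one component $C$ of $Y$.

Take two such triples $\xi,\xi'$. An \emph{$\eta$-chain} is a finite sequence whose consecutive points are within distance $\eta$. In a continuum, any two points are joined by one. Let $\delta$ be the largest change of $\hat m$ between points of $K^7$ within distance $\eta$, and take $\eta$ so small that $\delta<1$.

Choose an $\eta$-chain $\xi_0,\dots,\xi_A$ from $\xi$ to $\xi'$ in $K^3$. Choose an $\eta$-chain $\zeta_0,\dots,\zeta_B$ in $K^4$ in two stages. It first goes from $(l,l,l,l)$ to $\zeta_c=(l,l,u,u)$, moving only the last two coordinates. It then goes to $(u,u,u,u)$, moving only the first two. Thus $\hat m(\zeta_b)\le0$ for $b\le c$, and $\hat m(\zeta_b)\ge0$ for $b\ge c$.

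Consider a board with squares $(a,b)$, where $0\le a\le A$ and $0\le b\le B$. Call $(a,b)$ \emph{negative}, \emph{level} or \emph{positive} according as $\hat m(\xi_a,\zeta_b)$ is below, in or above $[-\delta,\delta]$. Add columns $a=-1$ and $a=A+1$, whose squares are negative for $b<c$, level for $b=c$ and positive for $b>c$. No negative square touches a positive one, even at a corner. Inside the board this follows from the choice of $\delta$, and at the added columns from $\hat m(\xi)=\hat m(\xi')=0$. As $|\hat m(\xi_a)|\le3$, the bottom row is negative and the top row is positive.

By the Hex theorem \cite{Gale}, for any set of squares a chess king can either cross from left to right inside the set, or from bottom to top outside it. For the set of level squares the second option is impossible. So the king walks on level squares from $(-1,c)$ to $(A+1,c)$, and hence from $(0,c)$ to $(A,c)$ within the original board. This gives an $\eta$-chain from $(\xi,\zeta_c)$ to $(\xi',\zeta_c)$ inside $\{|\hat m|\le\delta\}$.

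Suppose these two points lie in different components of the compact set $Y$. Then $Y$ splits into two compact sets at some distance $3\rho>0$, with one of the points in each. For small $\eta<\rho$, compactness puts $\{|\hat m|\le\delta\}$ within distance $\rho$ of $Y$. An $\eta$-chain in this set cannot pass from one part to the other. This contradiction proves the claim.

Clearly $\hat f$ is constant on $C$ for $f\in\operatorname{span}(1,m)$. Conversely, let $\hat f$ be constant on $C$. By the claim, $f(x)+f(y)+f(z)$ has the same value whenever $m(x)+m(y)+m(z)=0$. Taking $m(y)=-m(x)$ and $m(z)=0$ shows that $f(x)$ depends only on $m(x)$. So $f=\varphi\circ m$, and $\varphi$ is continuous because $K$ is compact. The function $\psi=\varphi-\varphi(0)$ satisfies $\psi(r)+\psi(s)+\psi(t)=0$ for all $r,s,t\in[-1,1]$ with sum $0$. It is therefore odd and additive on $[-1,1]$, and hence linear.
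\end{proof}

\begin{definition}[Protocol]
A \emph{protocol} with $L$ rounds acts on an input $x\in K^n$ as follows. In round $i$ it selects a continuous function $m_i:K\to\R$ and learns $\hat m_i(x)$. The selection may depend in any way on the values learned so far. At the end it accepts or rejects, as an arbitrary function of the $L$ values.
\end{definition}

\begin{proposition}\label{prop:protocol}
Let $K$ be a continuum, and let $q:K\to\R$ be continuous with $\max q=-\min q>0$. Suppose that a protocol with $L$ rounds decides whether $\hat q(x)>0$ for all $x\in K^n$, where $n=14^L$. Then on some input it selects functions with $q\in\operatorname{span}(1,m_1,\dots,m_L)$.
\end{proposition}

\begin{proof}
We use induction on $L$, for all $K$ and $q$ at once. For $L=0$ no such protocol exists, since $q$ takes both signs.

Let $L\ge1$, and take $C\subseteq K^7$ from Lemma~\ref{lem:climb} for the first function $m_1$. If $\hat q$ is constant on $C$, we are done. Otherwise $\hat q(C)$ is a non-degenerate interval, whose midpoint $\mu$ satisfies $|\mu|\le7\max q$. Choose $y\in K$ with $7q(y)=-\mu$, and put
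\[
K'=C\times\{y\}^7\subseteq K^{14},\qquad q'=\hat q|_{K'}.
\]
Then $K'$ is a continuum and $\max q'=-\min q'>0$.

Restrict the inputs to $(K')^{n/14}\subseteq K^n$. The first round now always returns the same value. The other rounds form a protocol over $K'$, which selects the functions $\hat m_i|_{K'}$ and decides whether the sum of $q'$ is positive. By induction, $q'=\lambda_0+\sum_{i\ge2}\lambda_i\hat m_i$ on $K'$, for the functions selected on some input. So for $f=q-\sum_{i\ge2}\lambda_im_i$, the function $\hat f$ is constant on $C$. Lemma~\ref{lem:climb} gives $f\in\operatorname{span}(1,m_1)$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:cont} and~\ref{thm:mainE}}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Let $I$ be a compact interval. We may assume that $\sigma$ is not constant on $I$. Let $\mu$ be the midpoint of $\sigma(I)$, and put $q=\sigma-\mu$. List the subexpressions $\dm g_1,\dots,\dm g_L$ of $h$ that begin with $\dm$, inner ones first. Consider the star with $n=14^L$ leaves, whose centre has feature $n\mu$ and whose leaves have features $x\in I^n$. At the centre, $h$ is positive if and only if $\hat q(x)>0$.

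Let $c_i$ be the value of $\dm g_i$ at the centre. The numbers $c_1,\dots,c_{i-1}$ determine the values of $g_1,\dots,g_i$ at the centre, and these are the values of $\dm g_1,\dots,\dm g_i$ at every leaf. Freeze $g_i$ with these constants, and with the variable in place of $P$. This gives a continuous function $m_i$, determined by $c_1,\dots,c_{i-1}$, with $c_i=\hat m_i(x)$. Finally, $c_1,\dots,c_L$ determine $h$ at the centre.

So $h$ is a protocol with $L$ rounds. By Proposition~\ref{prop:protocol}, $\sigma|_I\in\operatorname{span}(1,m_1,\dots,m_L)$ for some input. This is a network obtained by freezing $h$, and the frozen constants affect only its biases and its output.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mainE}]
Assume (E). Theorem~\ref{thm:cont} gives networks $N_i$ that agree with $\sigma$ on $[-i,i]$. If $\Sigma$ is analytic, they all compute the same function, which must be $\sigma$. If $\Sigma$ is eventually affine, we remove the gates whose inputs drift to infinity; Appendix~\ref{app:affine} gives the details.
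\end{proof}

\subsection{Universal activation functions}

Call $\tau$ \emph{Boolean universal} for a family $\mathcal F$ if $\MP{\sigma}$ is Boolean contained in $\MP{\tau}$ on $d$-embedded graphs, for all $\sigma\in\mathcal F$ and all $d$. Define \emph{numerically universal} in the same way.

Barcel\'o et al.\ \cite{View} ask for a universal activation for the uneven eventually constant functions. If arbitrary discontinuous functions are admitted, counting rules one out: there are $2^{|\R|}$ Boolean queries $\sigma(P)$, but only $|\R|$ expressions over $\tau$. For continuous functions the answer is as follows.

\begin{theorem}\label{thm:universal}
For a family $\mathcal F$ of continuous eventually constant functions, the following are equivalent.
\begin{enumerate}
\item Some continuous function is Boolean universal for $\mathcal F$.
\item Some continuous uneven eventually constant function is numerically universal for $\mathcal F$.
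\item $\mathcal F$ is a countable union of equicontinuous families.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (2) implies (1). Assume (1), with witness $\tau$. Let $\mathcal F_{i,s}$ consist of those $\sigma\in\mathcal F$ that are constant on $(-\infty,-i]$ and on $[i,\infty)$, and that agree on $[-i,i]$ with a $\tau$-network whose size and coefficients are at most $s$ in absolute value. These families cover $\mathcal F$, by Theorem~\ref{thm:cont}. Each is equicontinuous, because a network is uniformly continuous in its input and coefficients on compact sets. This gives (3).

Assume (3). We pack the functions of a Kolmogorov superposition into one activation, an idea of Maiorov and Pinkus \cite{MP}. Refine the countable union so that the members of each part $\mathcal F_j$, $j\ge1$, have a common bound and vary only on a common bounded interval. Rescale the inputs and outputs of each part by invertible affine maps, which does not affect membership in $\net{\tau}$. We may then assume that $\sigma=\sigma\circ\trrelu$ and $|\sigma|\le1/j$ for all $\sigma\in\mathcal F_j$.

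By the Arzel\`a--Ascoli theorem, the restrictions to $[0,1]$ now lie in one compact subset of $C[0,1]$. This set is a continuous image of the Cantor set. Interpolating linearly over the gaps gives a continuous $F:[0,1]^2\to\R$ such that each restriction equals $F(p,\cdot)$ for some $p$. By Kolmogorov's theorem \cite{Kolm}, there are continuous functions $g_k,\varphi_k,\psi_k$ on compact intervals with
\[
F(p,x)=\sum_{k=1}^5g_k\bigl(\varphi_k(p)+\psi_k(x)\bigr).
\]
Choose a continuous, compactly supported $\beta$ with $\beta(1-x)=\beta(x)$ that agrees with translates of the ten functions $g_k,\psi_k$ on disjoint subintervals of $(1,\infty)$. Put $\tau=\trrelu+\beta$, which is uneven eventually constant. Since
\[
\tau(x)-\tau(1-x)=2\,\trrelu(x)-1,
\]
both $\trrelu$ and $\beta$ lie in $\net{\tau}$. Hence so does $x\mapsto F(p,\trrelu(x))$, for every $p$. Thus $\mathcal F\subseteq\net{\tau}$, which gives (2).
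\end{proof}

\begin{corollary}
One continuous uneven eventually constant activation is numerically universal for all H\"older continuous eventually constant activations. No continuous activation is Boolean universal for all continuous uneven eventually constant activations.
\end{corollary}

\begin{proof}
The first family is covered by the conditions $|\sigma(x)-\sigma(y)|\le j|x-y|^{1/j}$ for $|x-y|\le1$, where $j\ge1$. The second contains the continuous functions that are $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Under the supremum metric these form a complete space in which equicontinuous sets are nowhere dense. So (3) fails, by Baire's theorem.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:final}

\begin{table}[ht]
\centering\small
\caption{What Boolean containment of $\MP{\sigma}$ in $\MP{\Sigma}$ says about a continuous $\sigma$.}\label{tab:summary}
\smallskip
\begin{tabular}{@{}llll@{}}
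\toprule
Graphs & Activations $\Sigma$ & Conclusion & Theorem\\
\midrule
coloured & tame analytic, with or without $\relu$ & holds iff $\sigma\in\net{\Sigma}$ & \ref{thm:main}\\
coloured & $\trrelu$, or $\bool$ & holds iff $\sigma\in\net{\Sigma}$ & \ref{thm:main}\\
coloured & all tame & locally a network, off a finite set & \ref{thm:tame}\\
embedded & analytic, or continuous eventually affine & holds iff $\sigma\in\net{\Sigma}$ & \ref{thm:mainE}\\
embedded & all continuous & locally a network & \ref{thm:cont}\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:summary} collects the results. Activations that look almost alike, such as $\relu$, $\silu$ and $\gelu$, define incomparable classes of Boolean queries. No amount of width or depth makes up for the difference, and combining them strictly increases expressive power.

Three problems remain. First, for some tame activations, such as ELU, we have only the local necessary condition. Is (C) equivalent to (F) for every tame set of continuous functions? Second, our threshold $\theta$ comes from a category argument. Which containments hold between analytic activations when the coefficients must be rational or algebraic? Third, the stars in Theorem~\ref{thm:cont} have $14^L$ leaves. Do polynomially many suffice, or can adaptive sums gain exponentially, as general continuous measurements do \cite{KNU}?

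\appendix

\section{Deferred Proof for Section 3}\label{app:standard}

\begin{proof}[Proof of Corollary~\ref{cor:standard}]
For a continuous target, Theorem~\ref{thm:main} reduces each claim to one about $\net{\Sigma}$. The following observations cover all pairs.

\emph{Piecewise linear and polynomial activations.} The set $\net{\relu}$ consists exactly of the continuous piecewise linear functions, which gives (3). The members of $\net{\trrelu}$ and $\net{\bool}$ are also piecewise linear, and those of $\net{x^2}$ are polynomials. Conversely, networks over analytic functions are analytic, so they compute neither $\relu$ nor $\trrelu$. Networks over Lipschitz functions are Lipschitz, so they do not compute $x^2$.

\emph{The function $\gelu$.} Members of $\net{\gelu}$ extend to entire functions. The functions $\sig$, $\silu$ and $\soft$ do not, since $\sig=\soft'$ and $\silu$ have a pole at $\mathrm{i}\pi$. Conversely, a network over the set in (4) is an elementary function on some interval. By Liouville's theorem on integration \cite{Ros}, $\Phi$ is not elementary on any interval, and hence neither is $\gelu$.

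\emph{$\soft\notin\net{\silu}$.} Every $N\in\net{\silu}$ extends holomorphically to $\Cx\setminus X$, for a closed countable set $X$ disjoint from $\R$. This follows by induction on the gates: the domain $\Cx\setminus X$ is connected, so a non-constant gate input meets the poles of $\silu$ in a relatively closed discrete set. Suppose $N=\soft$ on $\R$. Then $N'=\sig$ on $\Cx\setminus X$. Some circle around $\mathrm{i}\pi$ of radius less than $1$ avoids $X$. Along it, $N'$ integrates to $0$ and $\sig$ integrates to $2\pi\mathrm{i}$, a contradiction.

\emph{$\silu\notin\net{\soft}$.} Consider the functions that, for large $x$, have the form
\[
u(x)=ax+g(e^{-\lambda_1x},\dots,e^{-\lambda_kx}),
\]
with all $\lambda_j>0$ and $g$ real analytic near $0$. They are closed under affine combinations. They are also closed under applying $\soft$. This is clear for $a=0$. For $a<0$ write $\soft(u)=\log(1+e^{ax}e^{g})$, and for $a>0$ use $\soft(u)=u+\soft(-u)$. If such a function tends to $0$, Taylor's theorem shows that it is $O(e^{-2x})$ or asymptotic to some $ce^{-\lambda x}$ with $c\ne0$. But $x-\silu(x)\sim xe^{-x}$.

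\emph{The target $\bool$.} Suppose that $\sig$ subsumes $\bool$. Proposition~\ref{prop:interp} gives analytic networks $N_i$ of bounded size that take the value $1$ for $i\ge2$ and have unboundedly many zeros. By (T2), for large $i$ the zero set contains an interval. Then $N_i=0$, a contradiction.
\end{proof}

\section{Deferred Proof for Section 4}\label{app:rate}

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
Each $g$ as in the lemma is a restriction of $G(w,\cdot)$, for some $w\in\R^k$ and some $G:\R^{k+1}\to(0,\infty)$ definable without parameters. (Put $G=1$ wherever the defining formula does not specify a unique positive value.) There are countably many such $G$.

For each of them, take a cell decomposition on whose cells $G$ is continuous. Over a cell $C$ of $\R^k$, the top cell is $\{(w,t):w\in C,\ t>T_C(w)\}$, where $T_C$ is continuous or $-\infty$. Write $C$ as a countable union of non-empty compact sets $C'$. For each of these, the function $t\mapsto\min_{w\in C'}G(w,t)$ is defined and positive for $t>\max_{C'}T_C$. Extend it by $1$ elsewhere.

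This yields countably many positive functions $g_0,g_1,\dots$ such that every $g$ is eventually at least one of them. Put $\varepsilon(t)=\frac12\min\{1,g_0(t),\dots,g_t(t)\}$.
\end{proof}

\section{Deferred Proof for Section 5}\label{app:affine}

\begin{proof}[Proof of Theorem~\ref{thm:mainE} for eventually affine $\Sigma$]
The networks $N_i$ agree with $\sigma$ on $[-i,i]$, and they share their activations and hidden weights. Each $\tau\in\Sigma$ satisfies a bound $|\tau(x)-\tau(y)|\le c(1+|x-y|)$. By induction on the gates, there is a constant $c'$, independent of $i$, such that each gate input $u$ of $N_i$ satisfies
\begin{equation}\label{eq:coarse}
|u(x)-u(0)|\le c'(1+|x|).
\end{equation}

Pass to a subsequence along which, for each gate, $u(0)$ is bounded, tends to $+\infty$, or tends to $-\infty$. In the last two cases, replace the activation of that gate by the affine function it equals near that end. Call the result $N_i'$; it computes a member of $\net{\Sigma}$. By \eqref{eq:coarse}, there are $R_i\le i$ with $R_i\to\infty$ such that, for large $i$, all gates have the same values in $N_i'$ as in $N_i$ on $[-R_i,R_i]$. In particular $N_i'=\sigma$ there.

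We claim that for each gate there is $R>0$ such that, for all large $i$, its value in $N_i'$ is affine on $[R,\infty)$, with a slope independent of $i$. By induction this holds for the input $u$ of the gate, say with slope $\kappa$. If the gate was replaced, or if $\kappa=0$, the claim follows. Otherwise $u(R)$ is bounded in $i$, by \eqref{eq:coarse}. As $\kappa\ne0$, beyond some point independent of $i$ the input stays in one affine tail of the activation. This proves the claim, and the same argument applies at $-\infty$.

So for a single $R$ and all large $i$, the function $N_i'$ is affine on $(-\infty,-R]$ and on $[R,\infty)$, and it equals $\sigma$ on $[-R-1,R+1]$. These conditions determine it, so it does not depend on $i$. It agrees with $\sigma$ on every $[-R_i,R_i]$, and hence $\sigma\in\net{\Sigma}$.
\end{proof}

\end{document}
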